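# Integrated Pilot Validation for Smooth Regression with Any Design Density of Full Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandwidth choice for the local linear estimator under the unweighted integrated square error on $[0,1]$. Chang, Deng, Lin and Chu proved that integrated cross-validation is asymptotically optimal for this loss when the design density is Lipschitz and bounded away from zero and the errors have all moments. We construct a different selector that is asymptotically optimal, with probability one, for every design density with support $[0,1]$. The errors need only be nondegenerate with bounded conditional variance, and the regression function needs a Hölder continuous second derivative. Optimality is relative to bandwidths that tend to zero, polynomially fast if the regression function is affine, and keep the local fits away from singularity. The smoothness index two is a threshold: below it, there is a positive design density for which no selector is within a bounded factor of the best bandwidth for all regression functions. We also show that integrated cross-validation fails for a design density with a polynomial zero of high order.

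*Key words and phrases:* asymptotic optimality, bandwidth selection, covariate shift, local linear regression, pilot estimator, sparse design, unweighted integrated square error.

## 1. Introduction

Ordinary cross-validation is asymptotically optimal for an integrated square error weighted by the design density (Härdle and Marron 1985). That loss pays little attention to regions where observations are scarce. Chang, Deng, Lin and Chu (2005) therefore turned to the unweighted integrated square error (UISE). They introduced integrated cross-validation (ICV) and proved in their Theorem 3.1 that it is asymptotically optimal for the UISE with probability one. Their theorem requires a Lipschitz design density that is bounded away from zero, so it leaves out the sparse designs for which the two losses differ most.

Sparse designs have been studied from other angles. Hall, Marron, Neumann and Titterington (1997) analysed local linear smoothing and adaptive bandwidths near an endpoint where the design density vanishes. Gaïffas (2005) treated pointwise adaptation at a zero of the density. The UISE is also a loss under covariate shift, with a uniform target distribution. In that literature, importance-weighted cross-validation (Sugiyama, Krauledat and Müller 2007) uses the density ratio. Zhang, Xie and Zhang (2026) prove asymptotic optimality of averaged parametric fits when this ratio is bounded. Wang (2023) tunes kernel ridge regression by its distance to an imputation model and obtains minimax rates up to logarithmic factors. We know of no earlier result giving the limiting loss ratio one without a quantitative restriction on the design density.

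We prove such a result for regression functions with a Hölder continuous second derivative and errors of bounded conditional variance. The design density may be discontinuous or unbounded, and it may have infinitely many zeros of any order. Only full support is required. The conclusion of Chang et al. (2005) is thus obtained, for a new selector, under weaker conditions on the design, the errors and the regression function. Two negative results accompany it. The smoothness index cannot be lowered below two for any selector, and ICV itself does not have this property.

Our selector minimizes the distance from the local linear estimate to a pilot estimate. Selection by such a distance underlies both ICV and the method of Wang (2023). The use of pilots that exploit additional smoothness goes back at least to Härdle, Hall and Marron (1992) and Hall and Johnstone (1992), and blockwise polynomial pilots appear in Ruppert, Sheather and Wand (1995). The statistic that fixes our resolution is an empirical analogue of the similarity measure of Pathak, Ma and Wainwright (2022). The main new step is an almost sure lower bound on the realized UISE, uniform in the bandwidth and valid for every design density of full support. It shows that a suitably reweighted pilot has an error of smaller order than every candidate.

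Section 2 defines the selectors and Section 3 states the two theorems. Section 4 gives the example in which ICV fails. The proofs are in Section 5.

## 2. Regression Settings and Bandwidth Selectors

Let $(X_i,\epsilon_i)$, $i\ge1$, be independent and identically distributed, with $X_i\in[0,1]$. We observe $X_i$ and
$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\dots,n.$$
For a kernel $K$ and a bandwidth $h$, put $Z_i=(x-X_i)/h$ and
$$S_k=\sum_iK(Z_i)Z_i^k,\qquad T_k=\sum_iK(Z_i)Z_i^kY_i,$$
$$D(x,h)=S_0S_2-S_1^2=\sum_{i<l}K(Z_i)K(Z_l)(Z_i-Z_l)^2.\tag{2.1}$$
The local linear estimator is
$$\hat m(x;h)=\frac{T_0S_2-T_1S_1}{D}=\sum_iw_iY_i,\qquad w_i=\frac{K(Z_i)(S_2-Z_iS_1)}{D},$$
with $\hat m=0$ when $D=0$. Its UISE is $d_U(h)=\|\hat m(\cdot;h)-m\|^2$, where $\|\cdot\|$ is the norm of $L^2[0,1]$.

We first choose a resolution from the design. The *cells of level $\ell$* are the $2^\ell$ dyadic intervals of length $2^{-\ell}$. Let $N(I)$ be the number of design points in $I$, and put
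$$V_\ell=\sum_{I\text{ of level }\ell}\frac1{N(I)},\qquad j=\max\{\ell\ge0:V_\ell\le2^{-3\ell}\},\qquad J=2^j,$$
with $1/0=\infty$. This rule balances the variance proxy $2^{-\ell}V_\ell$ against the squared bias proxy $2^{-4\ell}$. Let $\Delta_n$ be the largest spacing among $0,X_1,\dots,X_n,1$. Since $V_\ell\ge4^\ell/n$ and all cells of level $j$ are occupied,
$$J\le n^{1/5},\qquad \Delta_n\le2/J,\qquad V_{j+1}>(2J)^{-3}.\tag{2.2}$$
If the design has full support, each $V_\ell$ tends to zero, so $j\to\infty$ with probability one.

Call $h$ *admissible* if $D(x,h)\ge1/J$ for all $x\in[0,1]$. The sums in (2.1) are not normalized, so this excludes only singular or nearly singular fits. By Lemma 5.1(c), there is a constant $c_K$ such that every $h\in[c_K\Delta_n,1/2]$ is admissible once $J$ is large. For the Epanechnikov kernel one may take $c_K=4$. By comparison, some local fit is singular whenever $h\le\Delta_n/2$.

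We next define the pilot. Fix powers of two $A_\ell\le2^\ell$ with $A_\ell\to\infty$ and $A_\ell2^{-\ell}\to0$, and write $A=A_j$. The default choice is $A_\ell=2^{\lfloor\sqrt\ell\rfloor}$. Divide $[0,1]$ into blocks of $A$ consecutive cells of level $j$. On each block $B$, let $\bar m$ be a polynomial $q$ of degree at most two minimizing
$$\sum_{I\subset B}\frac1{N(I)}\sum_{X_i\in I}\{Y_i-q(X_i)\}^2.$$
Thus every cell receives the same total weight. Let $\hat m_L$ be the ordinary least squares line through all the data. The pilot $\tilde m$ equals $\hat m_L$ if $\|\bar m-\hat m_L\|\le1/J$, and equals $\bar m$ otherwise. This last step matters only when $m$ is affine.

Given a set $H_n$ of candidates, the *integrated pilot validation* bandwidth $\hat h_{IPV}$ is a minimizer over $H_n$ of
$$IPV(h)=\int_0^1\{\hat m(x;h)-\tilde m(x)\}^2dx.$$
The default set $H_n^\circ$ consists of all admissible $h\le J^{-1/2}$.

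For comparison, the criterion of Chang et al. (2005) is $ICV(h,k)=\|\hat m_k(\cdot;h)-\hat Y_k\|^2$. Here $\hat m_k(x;h)$ is computed without the $k$ design points nearest to $x$, and $\hat Y_k(x)$ is the local linear estimate whose bandwidth is the distance from $x$ to the $k$th nearest point. Joint minimization over $h$ and over integers $k\in K_n=[\rho n^\rho,\rho^{-1}n^\rho]$, for a small $\rho>0$, gives $\hat h_{ICV}$.

## 3. Theoretical Results

We use the following assumptions.

**(B1)** The function $m$ has a continuous second derivative on $[0,1]$, with modulus of continuity $\omega$.

**(B2)** The design has a density $f$, and every subinterval of $[0,1]$ of positive length has positive probability.

**(B3)** For some constants $\sigma,\tau>0$, we have $E(\epsilon_1|X_1)=0$, $E(\epsilon_1^2|X_1)\le\sigma^2$ and $E(|\epsilon_1|\mid X_1)\ge\tau$.

**(B4)** The kernel $K$ is a symmetric probability density, Lipschitz on the real line and zero outside $[-1,1]$.

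**(B5)** With probability one, $H_n$ is a nonempty compact set of admissible bandwidths for all large $n$, and $\max H_n\to0$. If $m$ is affine, then also $\max H_n\le n^{-\theta}$ for all large $n$, for some $\theta\in(0,1)$.

The set $H_n$ may depend on the data. The default $H_n^\circ$ satisfies (B5) whenever $m$ is not affine. As in Shibata (1981), a selector $\hat h$ is *asymptotically optimal* if
$$\mathcal R_n(\hat h)=\frac{d_U(\hat h)}{\inf_{h\in H_n}d_U(h)}\to1\quad\text{with probability one.}$$

**Theorem 3.1.** *Assume (B1)–(B5). If $m$ is not affine, then with probability one*
$$\mathcal R_n(\hat h_{IPV})^{1/2}=1+O\{j^5A^{-1/2}+j^4A^2\omega(A/J)\}.\tag{3.1}$$
*If $m$ is affine, the right side is replaced by $1+O(n^{-\theta/2}\log n)$. In particular, with the default $A_\ell$, the bandwidth $\hat h_{IPV}$ is asymptotically optimal whenever $m''$ is Hölder continuous of some positive order.*

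The selector does not use the Hölder exponent, the error variance or any knowledge of $f$. If full support fails, then $m$ is not identified on some interval and admissible bandwidths cannot tend to zero.

Every model covered by Theorem 3.1 of Chang et al. (2005) is covered here, with the same range $[\rho n^{-1+2\rho},\rho^{-1}n^{-2\rho}]$ of bandwidths. Indeed, their assumptions give $\Delta_n=O(n^{-1}\log n)$ almost surely, so that range is eventually admissible. Their assumptions also give $J\asymp n^{1/5}$ and $\omega(t)=O(t)$. Taking $A_\ell\asymp2^{2\ell/7}$ in (3.1) then yields the rate $\mathcal R_n=1+O(n^{-1/35}\log^5n)$ for non-affine $m$. We do not claim that this rate is sharp.

The next theorem shows that the smoothness index two cannot be lowered.

**Theorem 3.2.** *Let $1<s<2$ and $H_n=H_n^\circ$. Fix a conditional error law satisfying (B3) and a kernel satisfying (B4). There is a design density, positive on $(0,1]$, with the following property. For every data-driven bandwidth $\hat h$ there is a non-affine $m$, with $m'$ Hölder continuous of order $s-1$, such that*
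$$P\{\limsup_{n\to\infty}\mathcal R_n(\hat h)=\infty\}\ge1/2.$$

The two theorems leave open the borderline case in which $m''$ is merely bounded or continuous.

## 4. An Example

We compare the two selectors analytically on a design with a single polynomial zero.

**Proposition 4.1.** *Let $0<\rho\le1/2$ and $\beta\ge3/\rho$. Take $f(x)=(\beta+1)x^\beta$, $m(x)=1+x^2$, and standard normal errors independent of the design. Assume (B4), and let $H_n$ consist of all admissible $h\le1/\log n$. Then $\mathcal R_n(\hat h_{ICV})\to\infty$ in probability, whereas $\mathcal R_n(\hat h_{IPV})\to1$ with probability one for the default $A_\ell$.*

Near the origin, the $k$ deleted neighbours include all observations in a window of the best width. This forces ICV to oversmooth on the whole interval.

## 5. Proofs

The letters $c,C$ denote positive constants that may change from line to line. The *window* at $x$ is $(x-h,x+h)\cap[0,1]$. When $D>0$, write $\hat m-m=b+\nu$, where
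$$b(x,h)=\sum_iw_im(X_i)-m(x),\qquad\nu(x,h)=\sum_iw_i\epsilon_i,\qquad R(x,h)^2=b^2+\sum_iw_i^2.$$
Let $F$ and $F_n$ be the true and empirical design distribution functions, and let $\mu_k=\int u^kK(u)\,du$. We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, $P(\sup|F_n-F|>t)\le2e^{-2nt^2}$.

Put $\Xi_n=\sup_t|\sum_{i\le n}\epsilon_i1\{X_i\le t\}|$ and condition on the entire design sequence. Doob's inequality, applied along the ordered design points, gives $E\Xi_n^2\le4\sigma^2n$. Since $\Xi_n$ is a submartingale in $n$, a second application gives $E\max_{n\le2^r}\Xi_n^2\le16\sigma^22^r$. By the Borel–Cantelli lemma and the DKW inequality, with probability one,
$$\Xi_n=O(n^{1/2}\log n),\qquad\sup|F_n-F|=O(n^{-1/2}\log n).\tag{5.1}$$

**Lemma 5.1.** *Assume (B4), and suppose that the window at $x$ contains $N$ design points.*

*(a) If $D>0$, then for every twice continuously differentiable $g$,*
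$$\Big|\sum_iw_ig(X_i)-g(x)\Big|\le\min\{h^2\|g''\|_\infty/2,\ 2h\|g'\|_\infty\}.$$

*(b) If $D>0$, then $\sum_iw_i^2\ge1/N$ and $|w_i|\le CN/D$.*

*(c) If $h\le1/2$, the window contains two closed intervals of length $h/c_K$ whose counts $N_1,N_2$ satisfy $D\ge cN_1N_2$.*

*Proof.* Part (a) rests on the representation of a least squares fit due to Jacobi (1841):
$$\sum_iw_ig(X_i)=\sum_{i<l}\frac{K(Z_i)K(Z_l)(Z_l-Z_i)^2}{D}\cdot\frac{Z_lg(X_i)-Z_ig(X_l)}{Z_l-Z_i}.$$
By (2.1), this is a convex combination of the values at $x$ of chords of $g$. Each chord satisfies both bounds. Part (b) follows from $\sum w_i=1$ and the formula for $w_i$.

For (c), choose $[u_1,u_2]\subset[0,1)$ on which $K>0$, and put $c_K=3/(u_2-u_1)$. One of the intervals $x\pm h[u_1,u_2]$ lies in $[0,1]$. Apply (2.1) to pairs of points taken from its first and last thirds. ∎

**Lemma 5.2.** *Under (B1)–(B3), with probability one,*
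$$\|\bar m-m\|=O\big[J^{-2}\{jA^{-1/2}+A^2\omega(A/J)\}\big].$$

*Proof.* Rescale a block $B$, of length $g=A/J$, to $[0,1]$, and let $U_i$ be the rescaled design points. Let $\phi$ be the vector of the first three orthonormal Legendre polynomials on $[0,1]$. The Gram matrix of the fit is
$$\Gamma=A^{-1}\sum_{I\subset B}N(I)^{-1}\sum_{X_i\in I}\phi(U_i)\phi(U_i)^T.$$
Each rescaled cell has length $1/A$. Hence $\Gamma$ differs from the identity by $O(1/A)$, wherever the points lie within their cells. For large $A$, its inverse has norm at most two.

The fit reproduces quadratics and is bounded in the supremum norm. Taylor's formula therefore bounds its bias by $Cg^2\omega(g)$. Its stochastic part has squared norm at most $4g\sum_B|\xi_B(n)|^2$, where
$$\xi_B(n)=A^{-1}\sum_{I\subset B}N(I)^{-1}\sum_{i\le n,\ X_i\in I}\phi(U_i)\epsilon_i.$$

Now regard the level $j$ as fixed, and condition on the level-$j$ cells occupied by the entire sequence $X_1,X_2,\dots$. Let $n_j$ be the first sample size at which $V_j\le J^{-3}$. Under this conditioning, $n_j$ and all counts are constants. The vectors $\phi(U_i)\epsilon_i$ are independent and centred, and they are identically distributed within each cell. Thus $\xi_B(n)$, $n\ge n_j$, is a sum of independent sample means and is a reverse martingale. Doob's inequality gives
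$$E\sup_{n\ge n_j}g\sum_B|\xi_B(n)|^2\le CgA^{-2}V_j(n_j)\le CA^{-1}J^{-4}.$$
The supremum therefore exceeds $j^2A^{-1}J^{-4}$ with probability at most $C/j^2$. Apply the Borel–Cantelli lemma in $j$, noting that level $j$ is selected only when $n\ge n_j$. ∎

The next lemma bounds the realized loss from below. Its bound depends on the number of observations involved, which may be much smaller than $n$.

**Lemma 5.3.** *Assume (B3) and (B4), let $m$ be bounded, and condition on the design. Let $\hat m$ be computed from a fixed set of at most $Q$ observations. Let $I\subset[0,1]$ be an interval, and let $L\ge2$, $t\ge1/Q$, $\kappa>0$ and $\mathcal H\subset[1/Q,|I|/L]$. Suppose that for every $h\in\mathcal H$ the set*
$$E_h=\{x\in I:D(x,h)\ge1/Q,\ R(x,h)\ge t\}$$
*has measure at least $\kappa|I|$. Then, for $Q\ge Q_0$,*
$$\inf_{h\in\mathcal H}\int_I\{\hat m(x;h)-m(x)\}^2dx\ge c\kappa t^2|I|$$
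*outside an event of probability at most $CQ^{-3}+2Q^{11}e^{-c\kappa^2L}$. The constants $c,C,Q_0$ depend only on $K,\sigma,\tau$ and $\|m\|_\infty$.*

*Proof.* First fix $h$ and $x\in E_h$. Jensen's inequality gives $E|b+\nu|\ge|b|$. Let $\epsilon_i'$ be conditionally independent copies of the errors. Symmetrization, Khintchine's inequality and Jensen's inequality give
$$2E|b+\nu|\ge E\Big|\sum_iw_i(\epsilon_i-\epsilon_i')\Big|\ge cE\Big\{\sum_iw_i^2(\epsilon_i-\epsilon_i')^2\Big\}^{1/2}\ge c\tau\Big(\sum_iw_i^2\Big)^{1/2}.$$
Hence $E|b+\nu|\ge cR$, while $E(b+\nu)^2\le CR^2$. By the Paley–Zygmund inequality, there are constants $c_1,p>0$ such that $P(|b+\nu|\ge c_1t)\ge p$.

Next, let $\iota(x)$ be the indicator that $x\in E_h$ and $|b+\nu|\ge c_1t$. For $0\le y<2h$, put $W(y)=\sum_{q\in\mathbb Z}\iota(y+2hq)$. The corresponding windows are disjoint, so $W(y)$ is a sum of at most $|I|/h$ independent indicators. Its average over $y$ is $\bar W=(2h)^{-1}\int\iota$. Jensen's inequality in $y$ and Hoeffding's lemma give
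$$E\exp\{-\lambda(\bar W-E\bar W)\}\le\exp\{\lambda^2|I|/(8h)\}.$$
Since $E\int\iota\ge p\kappa|I|$, optimization in $\lambda$ yields
$$P\Big(\int\iota<p\kappa|I|/2\Big)\le\exp(-p^2\kappa^2L/8).\tag{5.2}$$

Finally, choose at most $2Q^{11}$ points of $\mathcal H$ such that every $h\in\mathcal H$ is within $Q^{-11}$ of a chosen point $h'$. Outside an event of probability $CQ^{-3}$, all the responses involved satisfy $|Y_i|\le Q^2$. For $h\ge1/Q$, each function $h\mapsto K(Z_i)Z_i^k$, $k\le2$, is bounded by $C$ and has Lipschitz constant at most $CQ$. Consequently $D$ has Lipschitz constant at most $CQ^3$. The numerator of $\hat m$ is bounded by $CQ^4$ and has Lipschitz constant at most $CQ^5$.

For $x\in E_{h'}$ we therefore have $D(x,h)\ge1/(2Q)$ and
$$|\hat m(x;h)-\hat m(x;h')|\le CQ^9\cdot Q^{-11}\le c_1t/2.$$
A union bound in (5.2) over the chosen points completes the proof. ∎

**Lemma 5.4.** *Assume (B1)–(B4), and let $m$ be non-affine. There are a set $G$ of positive measure and a constant $h_1>0$ such that, with probability one, for all large $n$,*
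$$D(x,h)\ge1,\quad|b(x,h)|\ge ch^2\qquad(x\in G,\ n^{-1/4}\le h\le h_1),\tag{5.3}$$
$$d_U(h)\ge ch^4\qquad(n^{-1/7}\le h\le h_1).\tag{5.4}$$

*Proof.* Choose a closed interval in $(0,1)$ on which $|m''|\ge c$. By (B2), $f$ is positive on a subset of positive measure. The theorems of Lebesgue and Egorov give a further subset $G$, of positive measure, on which $c\le f\le C$ and
$$\sup_{x\in G}h^{-1}\int_{x-h}^{x+h}|f(y)-f(x)|\,dy\to0\qquad(h\to0).$$
By (5.1) and integration by parts, $S_k/(nh)$ is arbitrarily close to $f(x)\mu_k$ for $0\le k\le3$. This holds uniformly in the range of (5.3), provided that $h_1$ is small and $n$ is large.

It follows that $D\ge c(nh)^2$ and $\sum|w_i|\le C$. Also $\sum w_iZ_i^2=(S_2^2-S_1S_3)/D\ge\mu_2/2$. Since $\sum w_i=1$ and $\sum w_iZ_i=0$,
$$b=\tfrac12h^2m''(x)\sum_iw_iZ_i^2+O\{h^2\omega(h)\}.$$
This proves (5.3) for small $h_1$. Summation by parts gives $|\nu|\le C\Xi_n/(nh)$ on $G$. By (5.1), this is $o(h^2)$ uniformly for $h\ge n^{-1/7}$, which proves (5.4). ∎

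**Proof of Theorem 3.1.** Two applications of the triangle inequality give
$$d_U(\hat h_{IPV})^{1/2}\le\inf_{h\in H_n}d_U(h)^{1/2}+2\|\tilde m-m\|.\tag{5.5}$$
We shall also use a consequence of admissibility. If $h$ is admissible, every window contains two design points. An interval $I$ with $|I|\ge2h$ contains at least $|I|/(4h)$ disjoint windows, so
$$h\ge|I|/\{2N(I)\}.\tag{5.6}$$

Suppose first that $m$ is not affine. It then has positive distance from the affine functions, so Lemma 5.2 shows that $\tilde m=\bar m$ for all large $n$. By (5.5) and Lemma 5.2, the bound (3.1) will follow once we prove that, with probability one, for all large $n$,
$$d_U(h)\ge cJ^{-4}j^{-8}\quad\text{for every admissible }h\le h_1.\tag{5.7}$$
Condition on the entire design sequence.

*Bandwidths $h\ge1/(Jj^2)$.* By (2.2), these exceed $n^{-1/4}$ for large $n$. For $h\ge n^{-1/7}$, use (5.4). For the others, (5.3) allows us to apply Lemma 5.3 with
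$$I=[0,1],\quad Q=n,\quad L=n^{1/7},\quad\kappa=|G|,\quad t=c(Jj^2)^{-2}.$$
The exceptional probabilities are summable in $n$, so (5.7) holds in this range.

*Bandwidths $h\le1/(Jj^2)$.* Here $J$ may grow arbitrarily slowly with $n$, so we sum the exceptional probabilities over levels. Fix a large level $j$, a cell $I'$ of level $j+1$, and an integer $1\le N\le32J^4$. Let $I$ be the middle half of $I'$, so that $|I|=1/(4J)$. Apply Lemma 5.3 to the first $N$ observations that fall in $I'$, with
$$Q=J^6,\quad L=j^2/4,\quad\kappa=1,\quad t=N^{-1/2}.$$
Take for $\mathcal H$ all $h\in[J^{-6},1/(Jj^2)]$ for which the determinant computed from these observations is at least $J^{-6}$ throughout $I$. Lemma 5.1(b) verifies the condition on $R$. We obtain
$$\inf_{h\in\mathcal H}\int_I(\hat m-m)^2\ge\frac{c}{JN}.\tag{5.8}$$
There are $64J^5$ pairs $(I',N)$. The probability that (5.8) fails for at least one of them is at most
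$$CJ^{-13}+CJ^{71}e^{-cj^2},$$
which is summable in $j$. With probability one, (5.8) therefore holds for all pairs at all large levels.

Now take any $n$ at which such a level $j$ is selected, and any admissible $h\le1/(Jj^2)$. Consider a cell $I'$ of level $j+1$ with $N(I')\le32J^4$. By (5.6), this cell is occupied and $h\ge1/(128J^5)\ge J^{-6}$. Windows centred in its middle half lie inside $I'$. Hence (5.8), with $N=N(I')$, applies to the estimator based on the full sample.

The cells with $N(I')>32J^4$ contribute at most $1/(16J^3)$ to $V_{j+1}$. By (2.2), the other cells contribute at least $1/(16J^3)$. Summing (5.8) over them gives $d_U(h)\ge cJ^{-4}$. This proves (5.7), and hence (3.1).

Suppose now that $m$ is affine. By (5.1), $\|\hat m_L-m\|=O(n^{-1/2}\log n)$. Lemma 5.2 and (2.2) then show that $\tilde m=\hat m_L$ for all large $n$. For $h\le n^{-\theta}$, the window count has integral over $x$ at most $2n^{1-\theta}$. It is therefore at most $4n^{1-\theta}$ on a set of measure at least $1/2$. By (5.6) and Lemma 5.1(b), Lemma 5.3 applies to all admissible $h\le n^{-\theta}$, with
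$$I=[0,1],\quad Q=2n,\quad L=n^\theta,\quad\kappa=1/2,\quad t=(4n^{1-\theta})^{-1/2}.$$
The Borel–Cantelli lemma gives $\inf_{H_n}d_U\ge cn^{-1+\theta}$ for all large $n$. Now (5.5) yields the stated rate.

Finally, if $\omega(t)=O(t^\alpha)$ with $\alpha>0$ and $A=2^{\lfloor\sqrt j\rfloor}$, both error terms in (3.1) tend to zero. ∎

**Proof of Theorem 3.2.** We build a design that, at certain sample sizes, observes an oscillation of $m$ only on thin teeth. The data then do not reveal whether the oscillation continues between the teeth.

*Construction.* Fix $\gamma\in(s,2)$. Let $v$ be a nonzero smooth function of period one that has mean zero and vanishes near the integers. For $r\ge4$, put $\Lambda_r=(2^{-r},2^{1-r}]$. We shall choose decreasing sequences $\delta_r$ and $\eta_r\le1$, with $2^{-r}/(r\delta_r)$ an integer.

Divide $\Lambda_r$ into periods of length $\delta_r$, and call the first fraction $1/r$ of each period a *tooth*. Set $f=\eta_r$ off the teeth. On the teeth, let $f$ be the constant that gives each period probability $\delta_r$. Set $f=1$ on $(1/8,1]$ and $\eta_3=1$. Then
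$$0\le F(x)-x\le\delta_r\qquad(0\le x\le2^{1-r}).\tag{5.9}$$
It follows that every interval of length $4\delta_r$ in $[0,1]$ has probability at least $\eta_{r-1}\delta_r$.

Let $\psi_r(x)=v\{(x-2^{-r})/(r\delta_r)\}$ on $\Lambda_r$, and let $\psi_r=0$ elsewhere. Choose a smooth function $\chi_r$ with values in $[0,1]$ that equals one on the teeth of $\Lambda_r$ and vanishes at distance more than $\delta_r/r$ from them. We can arrange that $\|\chi_r^{(k)}\|_\infty\le C(r/\delta_r)^k$ for $k\le2$. Put
$$g_r^0=\delta_r^\gamma\psi_r,\qquad g_r^1=\delta_r^\gamma\psi_r\chi_r,\qquad e_r=\delta_r^\gamma2^{-r/2}.$$
Then $\|g_r^0\|=e_r\|v\|$ and $\|g_r^1\|=O(e_rr^{-1/2})$. For a binary sequence $\zeta$, define $m_\zeta=\sum_rg_r^{\zeta_r}$.

Choose the parameters successively in $r$. Since $1<s<\gamma<2$, we can first take $\delta_r$ so small that the following hold for all $\zeta$:

1. the Hölder norm of order $s$ of $g_r^{\zeta_r}$ is at most $2^{-r}$;
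2. $r^4\delta_r^2\sum_{q<r}\|(g_q^{\zeta_q})''\|_\infty\le e_r/r$;
3. $\|(g_r^{\zeta_r})'\|_\infty\le2^{-r}e_q/q$ for all $q<r$;
4. $r^5\delta_r\le2^{-r}$.

Next take $n_r>n_{r-1}$ with $n_r^{-1}(\eta_{r-1}\delta_r)^{-4}\le e_r^2/r$. Then take $\eta_r=\min\{\eta_{r-1},1/(rn_r)\}$. By condition 1, every $m_\zeta$ has the required smoothness.

*The best bandwidth.* Take $n=n_r$ and write $\delta=\delta_r$. Let $\Omega_r$ be the event that all design points in $\Lambda_r$ lie on teeth and $\sup|F_n-F|\le\eta_{r-1}\delta/4$. By the choice of $\eta_r$ and the DKW inequality, $P(\Omega_r)\to1$. Put
$$h^{(0)}=4c_K\delta,\qquad h^{(1)}=r^2\delta.$$
On $\Omega_r$, for large $r$, Lemma 5.1(b) and (c) give for both bandwidths
$$D\ge c(n\eta_{r-1}\delta)^2,\qquad\sum_iw_i^2\le Ce_r^2/r.$$
Also $\Delta_n\ge\delta/2$, so $J\le4/\delta$ by (2.2). With condition 4, this shows that both bandwidths belong to $H_n^\circ$.

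We claim that, uniformly in $\zeta$,
$$d_U(h^{(\zeta_r)})=o_P(e_r^2).\tag{5.10}$$
The stochastic part satisfies this bound by the estimate for $\sum w_i^2$. Lemma 5.1(a) and conditions 2 and 3 show that the terms $g_q^{\zeta_q}$ with $q\ne r$ contribute a total bias $O(e_r/r)$. It remains to treat the $r$th term.

If $\zeta_r=0$, Lemma 5.1(a) bounds its bias at $h^{(0)}$ by $C\delta^\gamma/r^2$. This bias vanishes at distance more than $h^{(0)}$ from $\Lambda_r$, so its norm is $O(e_r/r^2)$.

If $\zeta_r=1$, then $g_r^1=g_r^0$ at all design points, and $\|g_r^1\|=o(e_r)$. It suffices to bound the norm of $\sum w_ig_r^0(X_i)$ at $h=h^{(1)}$. Suppose that the window lies in $\Lambda_r$. There $|F_n(y)-y|\le2\delta$ by (5.9), and $\psi_r$ has a primitive of size $O(r\delta)$. For $k\le2$, the function $y\mapsto K(Z)Z^k\psi_r(y)$, with $Z=(x-y)/h$, has total variation $O(r)$. Integration by parts gives
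$$\frac{S_k}{nh}=\mu_k+O(r^{-2}),\qquad\frac1{nh}\sum_iK(Z_i)Z_i^k\psi_r(X_i)=O(1/r).$$
Thus $\sum w_ig_r^0(X_i)=O(\delta^\gamma/r)$.

The other windows that meet $\Lambda_r$ have their centres in a set of measure at most $4r^2\delta$. On that set, Lemma 5.1(a) gives the bound $Cr\delta^\gamma$. By condition 4, the total squared norm is $O(e_r^2/r)$. This proves (5.10).

*An arbitrary selector.* Fix all bits except $\zeta_r$, and generate the two samples from the same $(X_i,\epsilon_i)$. On $\Omega_r$ the data coincide, and so do the selected estimates. Their two losses sum to at least
$$\|g_r^0-g_r^1\|^2/2\ge ce_r^2.$$
Now let the bits be independent and fair. By (5.10), there are constants $M_r\to\infty$ such that
$$P\{\mathcal R_{n_r}(\hat h)>M_r\}\ge1/2-o(1).$$
With probability at least $1/2$, these events occur infinitely often. By Fubini's theorem, the same bound holds conditionally on $\zeta$ for a set of sequences of positive measure. Almost every $\zeta$ has a zero bit, and then $m_\zeta$ is not affine. ∎

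**Proof of Proposition 4.1.** Bernstein's inequality, with a union bound over intervals whose endpoints are quantiles of orders $0,1/n,\dots,1$, shows that with probability one, for all large $n$ and all intervals $I$,
$$nF(I)/2-\log^2n\le N(I)\le2nF(I)+\log^2n.$$
Here $F(I)$ denotes the probability of $I$. For the present design, $F([a,b])\asymp(b-a)b^\beta$. Hence, if $h\le1/2$ and a window contains $N\ge\log^3n$ points, each interval in Lemma 5.1(c) contains at least $cN$ points. It follows that
$$D\ge cN^2,\qquad\sum_iw_i^2\le C/N.\tag{5.11}$$
These bounds persist after deleting a sufficiently small fixed fraction of the points.

Put $h^\circ=n^{-1/(4+\beta)}$. Its window at $x$ contains at least $cnh^\circ(x+h^\circ)^\beta$ points, so $h^\circ\in H_n$ for all large $n$. Thus (B5) holds, and the assertion about $\hat h_{IPV}$ follows from Theorem 3.1. Moreover, (5.11) and Lemma 5.1(a) give
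$$\inf_{H_n}d_U\le d_U(h^\circ)=O_P\{(h^\circ)^4+n^{-1}(h^\circ)^{-\beta}\}=O_P\{(h^\circ)^4\}.\tag{5.12}$$

Let $r_n=n^{-(1-\rho)/(1+\beta)}$ and $h^*=C_1r_n$, with $C_1$ large. For every $k\in K_n$, the bandwidth of $\hat Y_k$ is $O(r_n)$ uniformly in $x$. Every window of radius $h^*$ contains at least a large fixed multiple of $k$ points, and $h^*\in H_n$. Therefore $\hat Y_k$ and $\hat m_k(\cdot;h^*)$ have bias $O(r_n^2)$ and conditional variance $O(n^{-\rho})$.

Their stochastic parts $\nu$ are conditionally Gaussian. Jensen's inequality gives $E\exp(cn^\rho\|\nu\|^2)\le2$. By a union bound, with probability tending to one,
$$\max_{k\in K_n}\{\|\hat Y_k-m\|^2+\|\hat m_k(\cdot;h^*)-m\|^2\}\le C(r_n^4+n^{-\rho}\log n)=o(r_n).$$
In particular, $ICV(h^*,k)=o(r_n)$ uniformly in $k$.

For a small constant $c_2>0$, the interval $[0,2c_2r_n]$ contains fewer than $\rho n^\rho$ design points. If $h\le c_2r_n$ and $x\le c_2r_n$, all points in the window are therefore deleted, and $\hat m_k(x;h)=0$. Since $m\ge1$,
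$$ICV(h,k)\ge\int_0^{c_2r_n}\hat Y_k(x)^2dx\ge c_2r_n/2.$$
Thus $\hat h_{ICV}>c_2r_n$ with probability tending to one. Because $\beta\ge6$, we have $c_2r_n\ge n^{-1/7}$ for large $n$, and (5.4) gives $d_U(\hat h_{ICV})\ge cr_n^4$. Finally, $\rho(4+\beta)>3$ implies $r_n/h^\circ\to\infty$. Comparison with (5.12) completes the proof. ∎
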